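# The cost of inequality constraints for Newton-type methods under Hölder metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast any method can locally solve a piecewise smooth equation over a polyhedron with $M$ inequalities. We work under the assumptions of Becher, Fernández and Ramos, with a Hölder error bound of order $q<1$ and Taylor remainders of order $1+\alpha\le2$, where $q(1+\alpha)>1$. They obtain the order $q(1+\alpha)$ for an LP-Newton method. Fix the constants in these assumptions and a Hoffman constant of the polyhedron, and let the initial residual tend to zero. For $M,\Lambda\ge2$, we prove that multiplying the number of correct digits of the residual by $\Lambda$ takes
$$\log_{1+\alpha}\Lambda+\Theta(\min\{M,\log\Lambda\})$$
evaluations in the worst case. No method, even a randomized one, can guarantee more than the order $q(1+\alpha)$ during the first $M/2$ evaluations. Yet an LP-Newton variant that does not know $q$ attains the order $1+\alpha$, losing at most a fixed fraction of the digits per inequality, in any dimension. We also construct a compact convex set in $\mathbb R^3$ on which $q(1+\alpha)$ cannot be improved even asymptotically.

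**Keywords:** Constrained equations, Hölder metric subregularity, LP-Newton method, order of convergence, lower complexity bounds

## 1 Introduction

Complementarity problems, KKT systems and many equilibrium models can be written as
$$F(x)=0,\qquad x\in\Omega,\tag{1}$$
with $F:\mathbb R^n\to\mathbb R^m$ piecewise smooth and $\Omega$ polyhedral. The points of the solution set $Z$ are often nonisolated. The constrained Levenberg–Marquardt method [8] and the LP-Newton method [6] still converge quadratically under the error bound $\operatorname{dist}(x,Z)\le\omega\|F(x)\|$ and suitable smoothness conditions.

Becher, Fernández and Ramos [3] assume only the Hölder bound $\operatorname{dist}(x,Z)\le\omega\|F(x)\|^q$, with Taylor remainders of order $1+\alpha$. When $q(1+\alpha)>1$, the best parameters in their Theorem 4.6 give residuals of Q-order $q(1+\alpha)$. The same exponent appears for Newton's method under strong Hölder subregularity [5], and it caps the rates recently proved by Lee and Wright for generalized equations [9]. For Levenberg–Marquardt methods, see [1].

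These results are guarantees for particular algorithms. Lower bounds with a $\log\log$ term are known for strongly convex minimization [2]. Lower bounds for unconstrained equations are proved and surveyed in [14]. They concern other problem classes and do not decide whether the factor $q$ is necessary in (1).

In this paper we show that the answer depends on the number $M$ of inequalities defining $\Omega$. Throughout, $0<\alpha\le1$ and $1/(1+\alpha)<q<1$. We write
$$\nu=1+\alpha,\qquad p=q\nu,\qquad \kappa=\frac{p-1}{\alpha}\in(0,1),\qquad \tau=\frac1q-1 .$$
Fix the constants in the assumptions of [3] and a Hoffman constant of $\Omega$. Let $E(N,M)$ be the best exponent $e$ for which $N$ evaluations suffice to reduce a small residual $r$ to $r^e$ (Definition 2.1). For $M\ge2$ we prove
$$\max\{p^N,\lambda^{M-1}\nu^N\}\le E(N,M)\le\min_{n_1+\dots+n_{\lfloor M/2\rfloor}=N}\ \prod_j\big(1-\kappa+\kappa\nu^{n_j}\big).\tag{2}$$
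The $n_j$ are nonnegative integers, and $\lambda\in(0,\kappa]$ is an explicit function of $(q,\alpha)$. We have $\lambda=\kappa$ when $p^2>q+\alpha$. For $\alpha=1$, this means $q>(1+\sqrt{17})/8\approx0.64$.

For $M\ge2N$ both sides of (2) equal $p^N$, so the method of [3] is optimal among all methods. For fixed $M$, on the other hand, $E(N,M)$ grows like $\nu^N$, as under a Lipschitz error bound. The method that achieves this has asymptotic Q-order $1+\alpha$.

Two further examples complete the picture. For $\alpha=1$ and deterministic methods, the barrier $p^N$ already holds for quadratic equations over a box in dimension $O(N^2)$. Over a certain nonpolyhedral convex set in $\mathbb R^3$, no method can guarantee an asymptotic order above $p$.

The lower bounds use the familiar devices of a resisting oracle [10] and of a chain that reveals one link per evaluation [4]. The new ingredient is that a variable confined to a very short interval can enter its equation with a very small slope without violating the Hölder bound. The upper bound rests on a converse: small slopes can only be caused by the slacks of the inequalities at the limit point.

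Section 2 contains the assumptions, the oracle model and the algorithm. Section 3 proves the rate of the algorithm, and Section 4 proves the lower bounds. Section 5 lists what remains open.

## 2 Basic definitions and preliminary considerations

We write $\mathbb B(x,\varepsilon)$ for a closed ball and $\|\cdot\|_*$ for the dual norm. Norms are arbitrary in Sections 2 and 3. Let
$$\Omega=\{x\mid s_l(x)\ge0,\ l=1,\dots,M\},\qquad s_l(x)=\langle a_l,x\rangle-\beta_l,\qquad\|a_l\|_*=1 .$$
By Hoffman's theorem [7], there is $H\ge1$ with the following property. If $s\ge0$ and $\langle a_l,d\rangle\ge-s$ for all $l$ in an index set $I$, then some $d'$ with $\|d'-d\|\le Hs$ satisfies $\langle a_l,d'\rangle\ge0$ for all $l\in I$. For orthants and boxes in the $\ell_\infty$ norm we can take $H=1$.

The mapping $F$ is a continuous selection of finitely many $C^1$ mappings $F^j$ with Jacobians $G_j$. Let $\mathcal A(x)=\{j\mid F^j(x)=F(x)\}$. Fix $\bar x\in Z$ and $U=\Omega\cap\mathbb B(\bar x,\varepsilon)$, with $\varepsilon$ so small that $\mathcal A(x)\subset\mathcal A(\bar x)$ on $U$. Let $L$ be a Lipschitz constant of $F$ on $U$. We assume the following for all $j\in\mathcal A(\bar x)$.

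**Assumption 1.** $\|F(x)\|\le\|F^j(x)\|$ for $x\in U$.

**Assumption 2.** $\operatorname{dist}(x,Z)\le\omega\|F(x)\|^q$ for $x\in U$.

**Assumption 3.** $\|F^j(y)-F^j(x)-G_j(x)(y-x)\|\le K\|y-x\|^\nu$ for $x,y\in U$.

**Assumption 4.** $F^j(z)=0$ for $z\in Z\cap U$.

These are the local forms of Assumptions 1–4 of [3]. There, Assumption 3 is required only for $x\notin Z$, but this implies the case $x\in Z$. Indeed, if $[x,y]\subset Z$, all terms on the left vanish. Otherwise, move $x$ along the segment to the point where it first leaves $Z$. This does not change the left side, and the inequality holds at that point by continuity.

With a single selection mapping, Assumptions 1 and 4 are automatic. We call $(q,\alpha,\varepsilon,\omega,K,L,H)$ the *data*. After relaxing the constants, we may and do assume
$$\varepsilon\le1,\qquad\omega\ge10,\qquad K\ge1,\qquad L\ge2 .$$
The data do not include $n$, $m$ or $M$.

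The assumptions do not imply a Lipschitz error bound.

**Example 2.1.** Let $F(y,s,u)=(sy,\ y+u-s^2)$ and $\Omega=\mathbb R^3_+$, so that $Z=\{(0,s,s^2)\mid s\ge0\}$. With $\ell_\infty$ norms and $r=\|F(y,s,u)\|$, we have $y\le s^2+r$, hence $y^3\le r^2+ry^2$. The distance to $Z$ is at most $y+r=O(r^{2/3})$. The points $(s^2,s,0)$ show that $q=2/3$ is the best exponent at the origin.

An *evaluation* at $x$ returns $F(x)$ and the matrices $G_j(x)$, $j\in\mathcal A(x)$. A *method* is given $\Omega$, the data, a point $x^0$ and a bound on $\|F(x^0)\|$. It chooses $x^{k+1}\in\mathbb R^n$ as an arbitrary measurable function of the evaluations at $x^0,\dots,x^k$ and of a random seed. A method limited to $N$ evaluations must output a point $x^N\in\Omega$.

**Definition 2.1.** Fix the data. Consider all problems with these data and at most $M$ inequalities, in any dimension. Then $E(N,M)$ is the supremum of the numbers $e$ with the following property. For every sufficiently small $r>0$, some method with $N$ evaluations achieves $\|F(x^N)\|\le r^e$ with probability greater than $1/2$, for each such problem and each $x^0\in\Omega\cap\mathbb B(\bar x,\varepsilon/4)$ with $\|F(x^0)\|\le r$.

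We will analyse the following deterministic method. Of the data, it uses only $\alpha$.

> **Algorithm 1** (Balanced LP-Newton method). Take $x^0\in\Omega$ and set $k=0$.
>
> 1. If $F(x^k)=0$, stop, and regard all later iterates as equal to $x^k$.
> 2. Choose $j\in\mathcal A(x^k)$ and put
> $$\varphi_k(d)=\max\{\|d\|,\ \|F(x^k)+G_j(x^k)d\|^{1/\nu}\}.$$
> Find $d^k\in\Omega-x^k$ with $\varphi_k(d^k)\le2\min\{\varphi_k(d)\mid d\in\Omega-x^k\}$.
> 3. Set $x^{k+1}=x^k+d^k$, increase $k$ by one and return to Step 1.

If $t$ is the minimum in Step 2, the exact minimizers are the LP$(\eta,\theta)$-Newton steps of [3] with $\varrho=\|F(x^k)\|^{\eta-\theta}t^{-\alpha}$. For polyhedral norms, $d^k$ can be found by bisection on $t$, using linear programs and no further evaluations. The step is also a close relative of Nesterov's modified Gauss–Newton step [11]. Our contribution is its analysis.

## 3 Local convergence with order $1+\alpha$

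Our approach has three steps. We extend the segment from a solution to a given point, apply the Hölder bound at the far end, and contract the resulting solution back. Only the inequalities can obstruct the extension.

### 3.1 An error bound that depends on the slacks

**Lemma 3.1.** *Let Assumptions 1, 3 and 4 hold. If $z\in Z\cap U$, $x\in U$, $|t|\ge1$ and $y=z+t(x-z)\in U$, then*
$$\|F(y)\|\le|t|\,\|F(x)\|+6K\|y-z\|^\nu .$$

*Proof.* Take $j\in\mathcal A(x)$ and let $e(w)=F^j(w)-F(x)-G_j(x)(w-x)$. Since $F^j(z)=0$ and $y-x=(t-1)(x-z)$, we have
$$F^j(y)=tF(x)+e(y)+(t-1)e(z).$$
From $\|y-x\|\le2\|y-z\|$ we get $\|e(y)\|\le4K\|y-z\|^\nu$. Also,
$$|t-1|\,\|e(z)\|\le2|t|K\|x-z\|^\nu\le2K\|y-z\|^\nu.$$
Assumption 1 completes the proof. □

The contraction uses repeated midpoints, as is customary for weakly convex sets (compare [13]).

**Lemma 3.2.** *Under Assumptions 1–4, there are $\bar T\in(0,\varepsilon/12]$ and $C_1$, depending only on the data, with the following property. Let $z\in Z\cap\mathbb B(\bar x,3\varepsilon/4)$, $x\in\Omega$ and $|t|\ge1$. Suppose that $y=z+t(x-z)\in\Omega$ and $\|y-z\|\le T\le\bar T$. Then for every integer $h\ge0$ there is $z^h\in Z$ with*
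$$\|2^h(z^h-z)-t(x-z)\|\le\omega\big(|t|\,\|F(x)\|\big)^q+C_1T^p .\tag{3}$$

*Proof.* Let $z^0\in Z$ be nearest to $y$. By Lemma 3.1 and Assumption 2,
$$\|z^0-y\|\le\omega(|t|\,\|F(x)\|)^q+\omega(6K)^qT^p .$$
Let $z^{h+1}\in Z$ be nearest to $w^h=(z+z^h)/2$, and put $v^h=2^h(z^h-z)$. Note that $\|v^0\|\le2T$.

If $\|v^h\|\le3T$, then $z^h,w^h\in U$. Adding the expansions of an active selection at $w^h$ towards $z$ and $z^h$ gives $\|F(w^h)\|\le K\|w^h-z\|^\nu$. Hence
$$\|v^{h+1}-v^h\|=2^{h+1}\operatorname{dist}(w^h,Z)\le\omega K^q\,2^{-(h+1)(p-1)}(3T)^p .$$
The right sides sum to $C'T^p$, where $C'=3^p\omega K^q/(2^{p-1}-1)$. Choose $\bar T$ with $C'\bar T^{p-1}\le1$. By induction, $\|v^h\|\le3T$ and $\|v^h-v^0\|\le C'T^p$ for all $h$. This proves (3). □

**Proposition 3.3.** *Let Assumptions 1–4 hold and let $\Gamma\ge1$. There are $C_2$ and $T_*\in(0,1)$, depending only on the data and $\Gamma$, with the following property. Let $z\in Z\cap\mathbb B(\bar x,\varepsilon/2)$ and $0<T\le T_*$. Put*
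$$I=\{l\mid s_l(z)<T\},\qquad s=\begin{cases}\max_{l\in I}s_l(z),&|I|\ge2,\\0,&|I|\le1.\end{cases}$$
*Then every $x\in U$ with $\|x-z\|\le\Gamma\operatorname{dist}(x,Z)$ satisfies*
$$\operatorname{dist}(x,Z)\le C_2\,T^{-\tau}\big(\|F(x)\|+s\big).\tag{4}$$

*Proof.* Choose $T_*\le\bar T$ with $C_1T_*^{p-1}\le1/(16\Gamma)$. Write $\delta=\operatorname{dist}(x,Z)$ and $r=\|F(x)\|$, and assume $\delta>0$.

If $\|x-z\|>T/4$, then $\delta>T/(4\Gamma)$, and so
$$\delta=\delta^{1/q}\delta^{-\tau}\le\omega^{1/q}(4\Gamma/T)^\tau r.$$
If $Hs>\delta/2$, then (4) is immediate. We therefore assume $\|x-z\|\le T/4$ and $Hs\le\delta/2$.

Choose $t=2^h\ge1$ with $T/4<t\|x-z\|\le T/2$. We claim that
$$t\delta/2\le D:=\omega\big(t(r+LHs)\big)^q+C_1T^p .\tag{5}$$

*(a) The case $|I|\ge2$.* For $l\in I$ we have $\langle a_l,x-z\rangle\ge-s$. So there is $x'$ with $\|x'-x\|\le Hs$ and $\langle a_l,x'-z\rangle\ge0$ for $l\in I$. The point $y=z+t(x'-z)$ satisfies the inequalities in $I$. It satisfies the others because $\|y-z\|\le T$.

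Thus $x'\in[z,y]\subset U$, $\|F(x')\|\le r+LHs$ and $\operatorname{dist}(x',Z)\ge\delta/2$. Applying (3) to $x'$ gives $t\|z^h-x'\|\le D$, which proves (5).

*(b) The case $|I|\le1$.* Let $z'\in Z$ be nearest to $x$, and let $d=x-z'$. Then $\|z'-z\|\le T/2$. So $z'\in\mathbb B(\bar x,3\varepsilon/4)$ and $s_l(z')\ge T/2\ge\|td\|$ for $l\notin I$.

If $\langle a_l,d\rangle\ge0$ for all $l\in I$, then $z'+td\in\Omega$, and (3) at $z'$ gives $t\delta\le D$.

Otherwise $I=\{l\}$ and $s_l(z')>s_l(x)\ge0$. Then $z'$ is interior to $\Omega$, and $z'-td\in\Omega$. Lemma 3.2 at $z'$, with $-t$ in place of $t$, gives points $z^i\in Z$ such that
$$\|(2z'-z^i)-(z'+2^{-i}td)\|\le2^{-i}D,\qquad i\ge0 .$$
For large $i$, both $z^i$ and $2z'-z^i$ lie in $U$. Lemma 3.1 with factor $-1$ and Assumption 2 give $\operatorname{dist}(2z'-z^i,Z)=O(2^{-ip})$. Since $z'$ is nearest to $x$, we also have $\operatorname{dist}(z'+2^{-i}td,Z)=2^{-i}t\delta$ for $i\ge h$. Multiplying by $2^i$ and letting $i\to\infty$ yields $t\delta\le D$. This proves (5).

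Finally, $t\delta>T/(4\Gamma)$, so $C_1T^p\le t\delta/4$. Hence (5) gives $t\delta\le4\omega(t(r+LHs))^q$. It follows that
$$\delta\le(4\omega)^{1/q}(t\delta)^{-\tau}(r+LHs)\le(4\omega)^{1/q}(4\Gamma/T)^{\tau}(r+LHs).\qquad\square$$

### 3.2 The rate of Algorithm 1

Let $n_*$ be the least nonnegative integer with $\kappa\nu p^{n_*}>\tau$, and put
$$\lambda=\kappa q^{n_*}.$$
A direct calculation shows that $n_*=0$ if and only if $p^2>q+\alpha$.

**Theorem 3.4.** *Let Assumptions 1–4 hold, and put $M'=\max\{M-1,0\}$. There are $r_*>0$ and $C<1/r_*$, depending only on the data, with the following property. If $x^0\in\Omega\cap\mathbb B(\bar x,\varepsilon/4)$ and $\|F(x^0)\|\le r_*$, then the iterates of Algorithm 1 converge to some $\hat x\in Z$, and:*

1. *for every $N\ge0$,*
$$\|F(x^N)\|\le\big(C\|F(x^0)\|\big)^{\max\{p^N,\ \lambda^{M'}\nu^N\}};$$
2. *$\|x^k-\hat x\|$ and $\|F(x^k)\|$ tend to zero with Q-order at least $1+\alpha$, with constants that may depend on $\hat x$.*

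*Proof.* Write $r_k=\|F(x^k)\|$ and $\delta_k=\operatorname{dist}(x^k,Z)$. The proof has three parts.

*a) Convergence.* Suppose that $x^k\in\mathbb B(\bar x,\varepsilon/2)$ and that $\delta_k$ is small. If $z\in Z$ is nearest to $x^k$, Assumptions 3 and 4 give $\varphi_k(z-x^k)\le K\delta_k$. With Assumptions 1 and 3, we obtain
$$\|d^k\|\le2K\delta_k,\qquad r_{k+1}\le(1+K)(2K\delta_k)^\nu .\tag{6}$$
Assumption 2 now gives $\delta_{k+1}=O(\delta_k^p)$. For small $r_*$, induction shows that $\delta_{k+1}\le\delta_k/2$ and $\|x^k-x^0\|\le4K\delta_0\le\varepsilon/4$ for all $k$. Hence $x^k\to\hat x\in Z\cap\mathbb B(\bar x,\varepsilon/2)$, and
$$\|x^k-\hat x\|\le4K\delta_k .\tag{7}$$

*b) The slacks at the limit.* Order the inequalities so that $s_1(\hat x)\ge\dots\ge s_M(\hat x)$. Take $T_*$ from Proposition 3.3 with $\Gamma=4K$. Let $T_0\in(0,T_*]$ be a constant to be fixed below, and put
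$$T_i=\min\{s_i(\hat x),T_0\}\quad(1\le i\le M'),\qquad T_{M'+1}=0 .$$
If $s_l(\hat x)<T_i$, then $l>i$. For $i<M'$, each such slack is at most $T_{i+1}$. For $i=M'$, there is at most one such slack. So Proposition 3.3 gives
$$\delta_k\le C_2T_i^{-\tau}(r_k+T_{i+1})\qquad\text{whenever }T_i>0 .\tag{8}$$
Taking the last $i$ with $T_i>0$, we get $\delta_k=O(r_k)$. Together with (6) and (7), this proves item 2.

*c) The uniform estimate.* Fix $N$ with $r_N>0$, and consider only indices $k\le N$. Put $R_k=\log(1/r_k)$ and $S_i=\log(1/T_i)\in[S_0,\infty]$. By (6), (8) and Assumption 2, whenever $S_i<\infty$,
$$R_{k+1}\ge\nu\max\big\{qR_k,\ \min\{R_k,S_{i+1}\}-\tau S_i\big\}-c .\tag{9}$$
Here $c>0$ depends on the data but not on $T_0$.

Put $c'=c/(p-1)$. Since $\tau<\kappa\nu p^{n_*}$, we can fix $T_0$, depending only on the data, so that
$$c'+\frac{\tau^2S+c}{\alpha\kappa p^{n_*}}\le\frac{\nu\tau S+c}{\alpha}\qquad\text{for all }S\ge S_0 .\tag{10}$$
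Define
$$u_i(R)=R-\frac{\nu\tau S_i+c}{\alpha}.$$
By (10), $u_i(R)\le R-c'$. Shrink $r_*$ so that $u_0(\log(1/r_*))>0$. From (9),
$$R_{k+1}-c'\ge p(R_k-c'),\tag{11}$$
so $R_k$ increases with $k$.

If $R_k\le S_{i+1}$, then (9) gives
$$u_i(R_{k+1})\ge\nu\,u_i(R_k).\tag{12}$$

Suppose instead that $R_k>S_{i+1}$, which forces $i<M'$. Let $a=\max\{qR_k,\ S_{i+1}-\tau S_i\}$. Then $R_{k+1}\ge\nu a-c$ and $S_{i+1}\le a+\tau S_i$. Since $q(1-\tau/\alpha)=\kappa$,
$$u_{i+1}(R_{k+1})\ge\nu\Big[\Big(1-\frac\tau\alpha\Big)a-\frac{\tau^2S_i+c}{\alpha}\Big]\ge\nu\Big[\kappa R_k-\frac{\tau^2S_i+c}{\alpha}\Big].$$
Apply this at the index $k+n_*$, and use (11) and then (10). We obtain
$$u_{i+1}(R_{k+n_*+1})\ge\nu\kappa p^{n_*}u_i(R_k)=\lambda\nu^{n_*+1}u_i(R_k).\tag{13}$$

Start from $(i,k)=(0,0)$. Apply (12) or (13), as appropriate, for as long as the new iteration index does not exceed $N$. Every pair reached satisfies
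$$u_i(R_k)\ge\lambda^i\nu^ku_0(R_0).$$
At the last pair, either $k=N$, or $i<M'$ and $N-k\le n_*$. In both cases, (11) and $q^{n_*}\ge\lambda$ give
$$R_N\ge p^{N-k}u_i(R_k)\ge\lambda^{M'}\nu^Nu_0(R_0).$$
Also, $R_N\ge p^Nu_0(R_0)$ by (11). Item 1 follows with $\log C=(\nu\tau S_0+c)/\alpha$. □

For instance, Algorithm 1 converges Q-quadratically from every feasible point near the origin in Example 2.1. The order guaranteed by [3] is $4/3$.

## 4 Lower bounds

In this section all norms are $\ell_\infty$ unless indicated, and $F$ has a single selection mapping.

### 4.1 Hiding the digits of a solution

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Let $C_\chi\ge1$ bound both $|\chi'|$ and the $\alpha$-Hölder constant of $\chi'$.

Put $D_i=2^{i+3}$. We use finite or infinite sequences of positive scales, indexed from $0$, that satisfy
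$$W_i\le\rho_i^q,\qquad w_i=\frac{W_i}{D_i},\qquad\rho_{i+1}=\frac{w_i^\nu}{C_\chi D_i},\tag{14}$$
with $\rho_0<1$. These relations imply $\rho_{i+1}\le\rho_i^p$ and
$$W_{i+1}/w_i\le w_i^{p-1}D_i^{-q}\le\rho_0^{q(p-1)}D_i^{-q}.$$
So, if $\rho_0$ is below a threshold depending only on $(q,\alpha)$,
$$\sum_i\frac{W_{i+1}}{w_i}\le\frac1{8C_\chi},\qquad\text{and hence}\qquad\sum_{l>i}W_l\le\frac{w_i}8 .\tag{15}$$

Let the *digits* $\xi_i$ be independent and uniform on $\{1,\dots,D_i\}$. Our mappings have the form
$$F_\xi(x)=A(x)-\sum_{i\ge0}\chi_{i-1}(x)V_i,\qquad\chi_{-1}\equiv1,\qquad\chi_i(x)=\chi\Big(\frac{\pi_i(x)-\mu_i}{w_i}\Big),\tag{16}$$
where:

- the affine mapping $A$ and the coordinate functions $\pi_i$ do not depend on $\xi$;
- the vector $V_i$ depends only on $\xi_0,\dots,\xi_i$, and $\|V_i\|\le\rho_i$;
- the number $\mu_i-w_i\xi_i$ depends only on $\xi_0,\dots,\xi_{i-1}$.

By (14), the series and its derivative converge uniformly. The Jacobian of $F_\xi$ has $\alpha$-Hölder constant at most
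$$\sum_iC_\chi\rho_{i+1}w_i^{-\nu}\le\sum_iD_i^{-1}\le1/4.$$
Thus Assumption 3 holds with $K=1$.

**Lemma 4.1.** *Let $n_0\ge0$. Run any method on $F_\xi$, with an input that depends only on the digits $\xi_i$, $i<n_0$. With probability at least $1-2^{-n_0-1}$,*
$$|\pi_i(x^k)-\mu_i|>w_i/3\qquad\text{for all }k\ge0\text{ and all digit indices }i\ge n_0+k .\tag{17}$$

*Proof.* Fix the seed. Consider an auxiliary run $\tilde x^0=x^0,\tilde x^1,\dots$, in which the evaluation at $\tilde x^k$ is answered using only the terms $i\le n_0+k$ of (16). Then $\tilde x^k$ depends only on the digits with index below $n_0+k$.

Let $i\ge n_0+k$. Given $\xi_0,\dots,\xi_{i-1}$, at most one value of $\xi_i$ gives $|\pi_i(\tilde x^k)-\mu_i|\le w_i/3$. So the auxiliary run violates (17) with probability at most
$$\sum_{k\ge0}\ \sum_{i\ge n_0+k}D_i^{-1}\le2^{-n_0-1}.$$
When it satisfies (17), each omitted term vanishes near the point being evaluated. By induction, the auxiliary run then coincides with the true run. □

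### 4.2 Equations over an orthant or a box

Put $g(n)=1-\kappa+\kappa\nu^n$, so that $g(0)=1$ and $g(1)=p$. For integers $n\ge1$,
$$\max\{p^n,\kappa\nu^n\}\le g(n)\le q\nu^n .\tag{18}$$
The bound $p^n\le g(n)$ is Jensen's inequality. The upper bound holds because $g(n)/\nu^n$ decreases.

**Theorem 4.2.** *There are $c,\bar r>0$, depending only on $(q,\alpha)$, with the following property. Let $N=n_1+\dots+n_b$ with positive integers $n_j$, let $M\ge2b$, and let $0<r\le\bar r$. For every method there are a $C^\infty$ mapping $F:\mathbb R^M\to\mathbb R^M$ and a point $x^0\in\Omega=\mathbb R^M_+$ such that:*

1. *problem (1) has a unique solution $\bar x$, and Assumptions 1–4 hold with $(\varepsilon,\omega,K,L,H)=(1,10,1,2,1)$;*
2. *$\|F(x^0)\|\le r$ and $\|x^0-\bar x\|\le2r^q$;*
3. *with probability at least $1/2$,*
$$\|F(x^N)\|\ge(cr)^{g(n_1)\cdots g(n_b)} .$$

*The same holds if evaluations return derivatives of all orders.*

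*Proof.* We may assume $M=2b$. Each additional variable is given the equation $x_l=0$ and the starting value $0$.

*a) Construction.* Put $i_j=n_1+\dots+n_{j-1}$ for $1\le j\le b+1$. We use the digits $\xi_0,\dots,\xi_N$. Assign the index $i$ to the block $j(i)=j$ if $i_j\le i<i_{j+1}$, and set $j(N)=b$. Starting from $\rho_0=r/2$, define
$$\sigma_j=\rho_{i_j}^{1-q},\qquad W_i=\rho_i/\sigma_{j(i)},$$
and define $w_i$ and $\rho_{i+1}$ by (14). By induction the $\rho_i$ decrease, so $\sigma_{j(i)}\ge\rho_i^{1-q}$. Hence $W_i\le\rho_i^q$, as (14) requires.

Write $x=(y,u)\in\mathbb R^b\times\mathbb R^b$. Set
$$\pi_i(x)=y_{j(i)},\qquad\mu_i=\sum_{l\le i,\ j(l)=j(i)}w_l\xi_l,\qquad B_j=2\rho_{i_j}^q=2W_{i_j}.$$
The functions $\chi_i$ depend only on $y$. Define
$$\Phi_j(y)=\sum_{j(i)=j}w_i\xi_i\,\chi_{i-1}(y),\qquad F(y,u)=\Big(\sigma_j\big(y_j-\Phi_j(y)\big),\ \ y_j+u_j-B_j\Big)_{j=1}^b .$$
This mapping has the form (16).

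*b) The assumptions.* By (15), $\Phi$ has Lipschitz constant at most $1/2$, and $0\le\Phi_j\le B_j$. In particular, $L=2$ is valid.

Let $\bar y_j=\sum_{j(i)=j}w_i\xi_i$. Again by (15), $\chi_i(\bar y)=1$ for all $i$, so $\Phi(\bar y)=\bar y$. Therefore
$$\|y-\bar y\|\le2\|y-\Phi(y)\|\qquad\text{for all }y,\tag{19}$$
and $\bar x=(\bar y,B-\bar y)$ is the unique solution.

Take $(y,u)\in U$, and put $f=\|F(y,u)\|\le2$ and $e_j=|y_j-\Phi_j(y)|$. The inequalities $y_j,u_j\ge0$ give $0\le y_j\le B_j+f$, so $e_j\le B_j+f$. If $B_j\le f$, then $e_j\le2f\le4f^q$. Otherwise,
$$e_j\le\min\{2B_j,\ f/\sigma_j\}\le(2B_j)^{1-q}(f/\sigma_j)^q=4^{1-q}f^q .$$
By (19), $\|y-\bar y\|\le8f^q$. Then $\|u-(B-\bar y)\|\le8f^q+f\le10f^q$. This proves item 1.

Item 2 holds for $x^0=(0,B)$, because $\sigma_jB_j=2\rho_{i_j}\le r$. This point does not depend on $\xi$.

*c) The residual.* Apply Lemma 4.1 with $n_0=0$. Its proof also covers higher derivatives, since the sum is finite. By averaging, there is a fixed $\xi$ for which (17) holds with probability at least $1/2$ over the seed. We have $\mu_N=\bar y_b$ and $\sigma_b=\min_j\sigma_j$. So (17) and (19) give
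$$\|F(x^N)\|\ge\frac{\sigma_bw_N}{6}=\frac{\rho_N}{6D_N}.\tag{20}$$

Put $P_i=\log(1/\rho_i)$ and $\Delta_i=\log(C_\chi D_i^{1+\nu})=O(i+1)$. For $i_j\le i<i_{j+1}$,
$$P_{i+1}=\nu\big(P_i-(1-q)P_{i_j}\big)+\Delta_i .$$
Since $\nu(1-q)/\alpha=1-\kappa$, solving this recursion gives
$$P_{i_{j+1}}=g(n_j)P_{i_j}+\sum_{l=0}^{n_j-1}\nu^{n_j-1-l}\Delta_{i_j+l}.$$
Let $Q_j=g(n_1)\cdots g(n_j)$. By (18), $Q_j\ge\kappa\nu^{n_j}p^{i_j}$. Dividing by $Q_j$ and summing over $j$, we obtain
$$\frac{P_N}{Q_b}\le P_0+\frac1\kappa\sum_{i\ge0}\Delta_ip^{-i}.$$
The series converges. Moreover, $\log(6D_N)/Q_b\le p^{-N}\log(6D_N)$ is bounded in terms of $p$. Item 3 now follows from (20). □

We can now state the main result.

**Corollary 4.3.** *Fix the data as in Section 2, and let $M\ge2$ and $N\ge1$. Then (2) holds. In particular:*

1. *$E(N,M)=\big(q(1+\alpha)\big)^N$ if $M\ge2N$.*
2. *For $\Lambda\ge2$, the least $N$ with $E(N,M)\ge\Lambda$ is*
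$$\log_\nu\Lambda+\Theta(\min\{M,\log\Lambda\}),$$
*with implied constants depending only on $(q,\alpha)$.*
3. *If $p^2>q+\alpha$, then*
$$\kappa^{M-1}\le\liminf_{N\to\infty}\frac{E(N,M)}{\nu^N}\le\limsup_{N\to\infty}\frac{E(N,M)}{\nu^N}\le\kappa^{\lfloor M/2\rfloor}.$$
*For $M=2$, the limit exists and equals $\kappa$.*

*Proof.* Theorems 3.4 and 4.2 give (2), since blocks with $n_j=0$ can be omitted. For item 1, take all $n_j\in\{0,1\}$. For item 3, let all $n_j$ tend to infinity.

For item 2, the left side of (2) shows that
$$\Big\lceil\min\big\{\log_p\Lambda,\ \log_\nu\Lambda+(M-1)\log_\nu(1/\lambda)\big\}\Big\rceil$$
evaluations suffice. Conversely, (2) and (18) give $E(N,M)\le q^{\min\{\lfloor M/2\rfloor,N\}}\nu^N$. So $E(N,M)\ge\Lambda$ forces $N\ge\log_\nu\Lambda$, and then
$$N\ge\log_\nu\Lambda+\min\{\lfloor M/2\rfloor,\ \log_\nu\Lambda\}\log_\nu(1/q).\qquad\square$$

The mappings in Theorem 4.2 have large higher derivatives. For $\alpha=1$ and deterministic methods, the barrier $p^N$ does not depend on this feature.

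**Proposition 4.4.** *Let $\alpha=1$ and $N\ge1$, and let $r>0$ be below a threshold depending only on $q$. There is a box $\Omega$ of dimension $(N+1)(N+4)/2$, containing $0$ and contained in $\mathbb B(0,r^q)$, with the following property. For every deterministic method using $N$ evaluations of values and Jacobians from $x^0=0$, there is a quadratic mapping $F$ that satisfies item 1 of Theorem 4.2 and*
$$\|F(x^0)\|=r,\qquad\|F(x^N)\|\ge\tfrac12\,r^{(2q)^N}.$$

*Proof.* For this proof, put $\rho_i=r^{(2q)^i}$, $W_i=\rho_i^q$ and $\sigma_i=\rho_i^{1-q}$. Then $\sigma_iW_i=W_{i-1}^2$ for $i\ge1$. Write $x=(x_0,\dots,x_N)$ with $x_i\in\mathbb R^{i+2}$, and let
$$\Omega=\{x\mid\|x_i\|\le W_i\text{ for all }i\}.$$
Given vectors $\zeta_i$ with $\|\zeta_i\|_1=1$, choose sign vectors $v_i$ with $\langle\zeta_i,v_i\rangle=1$. Define $F_i(x)=\sigma_i(x_i-\Phi_i(x))$, where
$$\Phi_0=W_0v_0,\qquad\Phi_i(x)=\sigma_i^{-1}\langle\zeta_{i-1},x_{i-1}\rangle^2v_i\quad(i\ge1).$$
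Clearly $\|F(0)\|=r$, and $K=1$ is valid.

The mapping $\Phi$ sends $\Omega$ into itself and fixes $\bar x=(W_iv_i)_i$. Its Lipschitz constant on $\Omega$ is at most $\max_i2W_i/W_{i-1}$, which is at most $1/2$ for small $r$. Hence $L=2$ is valid. For $x\in\Omega$ and $f=\|F(x)\|$,
$$\|x-\bar x\|\le2\|x-\Phi(x)\|\le2\max_i\min\{2W_i,\ f/\sigma_i\}\le\min\{4f^q,\ 2f/\sigma_N\}.\tag{21}$$
This proves the error bound.

Once $x^k$ has been produced, choose $\zeta_k\in\mathbb R^{k+2}$ orthogonal to the $k$-th blocks of $x^0,\dots,x^k$. Under this rule, the quadratic terms with $i>k$ vanish at $x^k$ together with their Jacobians. So the answer at $x^k$ is determined by $\zeta_0,\dots,\zeta_k$, and all answers agree with the final $F$.

Lastly, $\|x^N-\bar x\|\ge|\langle\zeta_N,x^N_N-\bar x_N\rangle|=W_N$. By (21), $\|F(x^N)\|\ge\rho_N/2$. □

### 4.3 Equations over a convex set

The instances above depend on $N$ and $r$. This cannot be avoided if the order is to stay at $p$, since by Theorem 3.4 each fixed polyhedral problem admits the asymptotic order $1+\alpha$.

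Part a) of the proof of that theorem applies to any closed convex $\Omega$ and gives the order $p$ for the residual. We now show that, in this generality, $p$ is optimal even asymptotically.

**Theorem 4.5.** *There are a compact convex set $\Omega\subset\mathbb R^3$ and a family of $C^{1,\alpha}$ mappings $F_\xi:\mathbb R^3\to\mathbb R^2$ with the following properties.*

1. *Each $F_\xi$ has a unique zero $\bar x_\xi$ in $\Omega$. It satisfies Assumptions 1–4 on all of $\Omega$, with $K=1$ and $\omega=65$.*
2. *For every method there is $\xi$ such that every neighbourhood of $\bar x_\xi$ contains a starting point $x^0\in\Omega$ from which, with probability at least $1/2$,*
$$\|x^k-\bar x_\xi\|\ge\exp(-Cp^k)\qquad\text{for all }k\ge0.$$
*The constant $C$ may depend on $x^0$.*

*Proof.* *a) Construction.* We use infinitely many digits. Put $\gamma_{-1}=1$ and $\gamma_i=\gamma_{i-1}/(8D_i)$. Define
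$$h_{-1}=0,\qquad h_i=\sum_{l=0}^i\gamma_l\xi_l,\qquad h=\lim_ih_i .$$
Then $0\le h-h_i\le\gamma_i/4$ for $i\ge-1$. In particular, $h\le1/4$.

Take $\rho_0$ small, put $v_i=\rho_i/D_i$ and $W_i=(\gamma_iv_i)^q$, and define the other scales by (14). Since $\rho_{i+1}\le(\gamma_iv_i)^p$, we may assume that
$$\sum_{l>i}\rho_l\le\gamma_iv_i/32\qquad\text{for all }i.\tag{22}$$
Set
$$V_i(\xi)=v_i\Big(\xi_i,\ h_{i-1}\xi_i+\tfrac12\gamma_i\xi_i^2\Big),\qquad\mu_i=\sum_{l\le i}w_l\xi_l.$$
Note that $\|V_i\|\le\rho_i$. Let
$$Y_\xi=\sum_iV_i(\xi),\qquad t_\xi=\lim_i\mu_i,\qquad\bar x_\xi=(Y_\xi,t_\xi).$$
The points $\bar x_\xi$ form a compact set, as a continuous image of the space of digit sequences. Let $\Omega$ be its convex hull.

Write $x=(y,t)\in\mathbb R^2\times\mathbb R$, take $\pi_i(x)=t$, and define
$$F_\xi(y,t)=y-\Psi(t),\qquad\Psi(t)=\sum_i\chi_{i-1}(t)V_i(\xi).$$
This has the form (16).

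*b) The error bound.* Fix $\xi$, with its numbers $h_i$ and $h$, and let $\psi(y)=y_2-hy_1$. Suppose that $\xi'$ first differs from $\xi$ at the index $i$, and put $d=\xi_i'-\xi_i$. Then
$$\psi\big(V_i(\xi')-V_i(\xi)\big)=v_i\Big(\tfrac12\gamma_id^2-(h-h_i)d\Big)\ge\gamma_iv_i/4 .$$
By (22), the later terms contribute at most $\gamma_iv_i/8$ in absolute value. So $\psi(Y_{\xi'}-Y_\xi)\ge\gamma_iv_i/8$, and
$$|t_{\xi'}-t_\xi|\le2W_i\le16\,\psi(Y_{\xi'}-Y_\xi)^q .$$
By concavity of the $q$-th power, this inequality passes to convex combinations. Since $|\psi(y)|\le2\|y\|$, we get
$$|t-t_\xi|\le32\|y-Y_\xi\|^q\qquad\text{for all }(y,t)\in\Omega .\tag{23}$$

By (15), $\Psi(t_\xi)=Y_\xi$ and $\Psi'(t_\xi)=0$. With $f=\|F_\xi(y,t)\|$, it follows that
$$\|y-Y_\xi\|\le f+|t-t_\xi|^\nu.$$
Then (23) gives $|t-t_\xi|\le32f^q+32|t-t_\xi|^p$. For small $\rho_0$, we have $32|t-t_\xi|^{p-1}\le1/2$ and $f\le1$ on $\Omega$. Hence $|t-t_\xi|\le64f^q$ and $\|y-Y_\xi\|\le65f^q$. This proves item 1.

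*c) The rate.* For each $n_0\ge1$, start at the point of $\Omega$ associated with the digits $(\xi_0,\dots,\xi_{n_0-1},1,1,\dots)$. As the residual bound, supply the maximum initial residual over all values of the later digits. These starting points tend to $\bar x_\xi$.

Since $\sum_{n_0\ge1}2^{-n_0-1}=1/2$, Lemma 4.1 and averaging give a fixed $\xi$ for which (17) holds for all these runs with probability at least $1/2$. On that event, (15) yields
$$\|x^k-\bar x_\xi\|\ge\Big(\frac13-\frac18\Big)w_{n_0+k}.$$
Finally,
$$\log(1/\rho_{i+1})=p\log(1/\rho_i)+O\big((i+1)^2\big).$$
Thus $\log(1/\rho_i)=O(p^i)$, and so $\log(1/w_i)=O(p^i)$. Item 2 follows. □

## 5 Conclusions and Remarks

Under Assumptions 1–4 with fixed data and $1/(1+\alpha)<q<1$, we have determined how far the order $q(1+\alpha)$ of [3] can be improved. No improvement is possible over the first $M/2$ evaluations, or over general convex sets. Over a polyhedron, the order $1+\alpha$ is attained at the price of $\Theta(M)$ additional evaluations when the target accuracy is high.

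We have not found the exact price per inequality. When $p^2>q+\alpha$, Corollary 4.3 places the additional cost at high accuracy between $\lfloor M/2\rfloor\log_\nu(1/\kappa)$ and $(M-1)\log_\nu(1/\kappa)$ evaluations, up to rounding. These bounds agree for $M=2$ and differ by a factor of at most two in general. For $q$ close to $1/(1+\alpha)$, the factor $q^{n_*}$ in $\lambda$ widens the gap, and we do not know whether some such factor is necessary.
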